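# A Short Proof of the Limit Theorem for Spectral-Corrected Markowitz Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** The spectral-corrected covariance matrix of Bai, Li, and Wong combines the sample eigenvectors with the population eigenvalues. Their main theorem gives the almost sure limit of its inverse, tested on bounded nonrandom vectors. It assumes data generated by i.i.d. variables with a finite fourth moment, finitely many positive population eigenvalues with multiplicities proportional to the sample size, and a limiting sample spectrum with one cluster for each of them. We prove the theorem under these assumptions without quoting any result of random matrix theory. In particular, we need neither the absence of eigenvalues in spectral gaps, nor exact separation, nor a characterization of the limiting support. Weak convergence and one integral along a vertical half-line take their place. We also recover the inflation factor $1/(1-y)$ of the plug-in estimator when $p/n\to y\in(0,1)$ and the inverse population covariance is bounded.

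**Keywords:** Markowitz optimization, spectral correction, sample eigenvectors, large random matrices.

**JEL Classification:** C13; G11.

## 1 Introduction

The purpose of this paper is to give a short, self-contained proof of the limit theorem behind spectral-corrected mean-variance (MV) estimation. We begin with the background.

The optimal portfolio of Markowitz (1952) depends on the inverse of an unknown covariance matrix. Bai, Liu, and Wong (2009) show that substituting the sample covariance overstates the optimal return when the number of assets is comparable to the sample size. Bai, Li, and Wong (2013), hereafter BLW, propose to keep the sample eigenvectors and correct the eigenvalues. Their main result, Theorem 4.3, identifies the limit of bilinear forms in the inverse of the corrected matrix, and their results on the corrected return follow from it. The 2013 text prints no proof. Bai, Li, McAleer, and Wong (2016) is a later version of the study, whose proofs we have not examined.

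The closest earlier work is Mestre (2008), who finds the limits of the sample eigenprojections under stronger moment assumptions. The weights $w_{jk}$ below, and the change of variable that exhibits them as residues, appear there. Ledoit and Péché (2011) study related averaged overlaps. The simplest existing route to BLW's theorem that we know is the contour method of this literature, which has three ingredients.

1. One needs the limit of bilinear forms of the resolvent at complex arguments (Bai, Miao, and Pan, 2007), with a separate treatment of centering (see Pan, 2014). Stark and Dörnemann (2026) give a recent proof of the resolvent limit, whose almost sure version assumes eighth moments.
2. A contour must enclose precisely the right sample eigenvalues. This is supplied by the two long papers of Bai and Silverstein (1998, 1999) on empty gaps and exact separation.
3. The contour must be located after the change of variable, using the analysis of the support by Silverstein and Choi (1995).

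We remove the second and third ingredients. The second is unnecessary because a projection onto leading eigenvectors lies between two spectral projections of nearly equal limiting weight. The third is unnecessary because a single formula gives the mass to the right of any gap, after which counting identifies the gap. This formula is close in spirit to the band mass formula of Alt, Erdős, and Krüger (2020).

The first ingredient is then needed only on the negative real axis, and we prove it in full. The argument is the standard leave-one-out method (see Silverstein, 1995; Louart and Couillet, 2018), with two economies. A third-moment estimate avoids truncating the data matrix, and the intercept of linear regression handles centering.

Section 2 sets out the model, and Section 3 establishes weak convergence. Section 4 treats the plug-in and spectral-corrected estimators, and Section 5 concludes. The whole proof of the main theorem consists of Sections 3 and 4.2.

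## 2 The Mean-Variance Model

Quoted results are labelled Propositions. Every Lemma and Theorem is proved here.

An investor facing $p$ assets with mean $\mu$ and covariance $\Sigma$ maximizes $c^T\mu$ subject to $c^T\mathbf 1\le1$ and $c^T\Sigma c\le\sigma_0^2$. The optimal return is an explicit function of $\sigma_0$ and the three numbers
$$\mathbf 1^T\Sigma^{-1}\mathbf 1,\qquad \mathbf 1^T\Sigma^{-1}\mu,\qquad \mu^T\Sigma^{-1}\mu .$$
We therefore study bilinear forms in the inverse of an estimate of $\Sigma$. Let $p=p(n)$ and $n\to\infty$, and consider the following conditions.

**a.** The observations are $x_i=\mu+\Sigma^{1/2}\eta_i$ for $1\le i\le n$. The entries of the $p$-vectors $\eta_i$ are independent copies of a fixed real or complex variable $\eta$ with $E\eta=0$, $E|\eta|^2=1$, and $E|\eta|^4<\infty$.

**b.** The nonrandom matrix $\Sigma$ has spectral decomposition $\sum_{k=1}^L\lambda_kP_k$, where $\lambda_1>\dots>\lambda_L>0$ are fixed. The ranks $p_k$ of the $P_k$ satisfy $p_k/n\to y_k\in(0,\infty)$. We put $y=\sum_ky_k$.

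The sample covariance matrix is
$$S=\frac1n\sum_{i=1}^n(x_i-\bar x)(x_i-\bar x)^* .$$
Our results also hold for the uncentered version, in which $\mu$ replaces $\bar x$. Neither version depends on $\mu$, so we take $\mu=0$ when studying them.

Throughout, $a=a_n$ and $b=b_n$ are nonrandom vectors in $\mathbb C^p$ of bounded norm. BLW also work with bounded vectors, although their displayed theorem leaves this implicit. Forms written with $a^T$ are obtained by conjugating $a$.

Define
$$\psi(u)=1+\sum_{k=1}^L\frac{y_k\lambda_k}{u-\lambda_k}=\prod_{j=1}^L\frac{u-u_j}{u-\lambda_j}.\tag{2.1}$$
Since $\psi$ decreases between its poles and tends to $1$ at infinity, its zeros satisfy
$$\lambda_1>u_1>\lambda_2>\dots>\lambda_L>u_L,$$
and $\psi\le0$ on each $[u_j,\lambda_j)$. These are the $u_j$ of BLW. As $\psi(0)=1-y$, their requirement $u_L>0$ means $y<1$. Our main theorem does not need it.

## 3 Large Dimensional Random Matrix Tools

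**Definition 3.1. (Spectral measures)** For a Borel set $J$, let
$$F^S(J)=p^{-1}\operatorname{tr}1_J(S),\qquad F_a^S(J)=a^*1_J(S)a .$$

We shall find the weak limits of these positive measures. The only quoted result in the proof of the main theorem is the following inequality.

**Proposition 3.1.** [Burkholder (1973)] *Let $\Delta_i$ be martingale differences, and let $E_{i-1}$ denote conditional expectation given the past. For $q\ge2$,*
$$E\Big|\sum_i\Delta_i\Big|^q\le C_q\Big[E\Big(\sum_iE_{i-1}|\Delta_i|^2\Big)^{q/2}+\sum_iE|\Delta_i|^q\Big].$$

Assume conditions a and b. Append an intercept to each observation by setting
$$\xi_i=\begin{pmatrix}x_i\\1\end{pmatrix},\qquad T=E\xi_i\xi_i^*=\begin{pmatrix}\Sigma&0\\0&1\end{pmatrix}.$$
Constants $C$ do not depend on $n$.

**Lemma 3.1.** *There is a summable sequence $\varepsilon_n$ such that, for all nonrandom vectors $w$ and matrices $A$ with $\|w\|\le1$ and $\|A\|\le1$,*
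$$E|w^*\xi_1|^4\le C,\qquad \operatorname{Var}(\xi_1^*A\xi_1)\le Cn,\qquad E\min\{|w^*\xi_1|^2/n,\,1\}^3\le\varepsilon_n/n .$$

*Proof.* Expanding in the independent entries gives $E|v^*\eta_1|^4\le C\|v\|^4$ and $\operatorname{Var}(\eta_1^*M\eta_1)\le C\operatorname{tr}MM^*$. The intercept adds only bounded constants and linear forms of bounded variance. This proves the first two bounds.

For the third, split each entry according to whether $|\eta|^2\le n$, and center both parts. Then $w^*\xi_1=X'+X''$, where $X'$ contains the small parts and the intercept. Proposition 3.1 with $q=6$, and a variance computation, give
$$E|X'|^6\le C\big(1+E|\eta|^61_{|\eta|^2\le n}\big),\qquad E|X''|^2\le CE|\eta|^21_{|\eta|^2>n}.$$
Since $\min\{|X'+X''|^2/n,1\}^3\le C(|X'|^6/n^3+|X''|^2/n)$, we may take
$$\varepsilon_n=C\big(n^{-2}+n^{-2}E|\eta|^61_{|\eta|^2\le n}+E|\eta|^21_{|\eta|^2>n}\big).$$
Summing inside the expectations yields $\sum_n\varepsilon_n\le C(1+E|\eta|^4)$. ∎

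For $t>0$, define $\beta=\beta(t)\in(0,1)$ by
$$\beta+\sum_k\frac{y_k\beta\lambda_k}{t+\beta\lambda_k}=1.\tag{3.1}$$
The left side is continuous and strictly increasing on $[0,1]$, starts at $0$, and ends above $1$. Hence $\beta$ exists and is unique.

**Lemma 3.2.** *Fix $t>0$ and put $Z=(S+tI)^{-1}-(tI+\beta\Sigma)^{-1}$. Then $a^*Zb\to0$ and $p^{-1}\operatorname{tr}Z\to0$ almost surely.*

*Proof.* Let $G=(tI+n^{-1}\sum_i\xi_i\xi_i^*)^{-1}$, and let $G_i$ be the same matrix with the $i$th summand omitted. Both have norm at most $1/t$. With $q_i=\xi_i^*G_i\xi_i/n\ge0$ and $\theta_i=1/(1+q_i)$, the rank-one inversion formula gives
$$G_i-G=\theta_iG_i\xi_i\xi_i^*G_i/n,\qquad \xi_i^*G=\theta_i\xi_i^*G_i.\tag{3.2}$$

*Step 1: fluctuations.* For a unit vector $w$, put $D_i=w^*(G_i-G)w$. Then
$$0\le D_i\le\min\{|w^*G_i\xi_i|^2/n,\ 1/t\}.$$
By Lemma 3.1, conditionally on the other observations, $D_i$ has second moment at most $C/n^2$ and third moment at most $C\varepsilon_n/n$. In particular, $\|EG_1-EG\|\le C/n$.

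Let $E_i$ condition on $\xi_1,\dots,\xi_i$. Since $G_i$ does not involve $\xi_i$, we have $w^*(EG-G)w=\sum_i(E_i-E_{i-1})D_i$. Proposition 3.1 gives
$$E|w^*(G-EG)w|^3\le C(n^{-3/2}+\varepsilon_n).$$
The same bound holds for $\operatorname{tr}M(G-EG)$ whenever $M$ is nonrandom with bounded trace norm: diagonalize its Hermitian and skew-Hermitian parts and apply Minkowski's inequality. The bound is summable, so
$$\operatorname{tr}M(G-EG)\to0\quad\text{almost surely and in }L^3.\tag{3.3}$$

*Step 2: the mean.* Given $G_1$, the variable $q_1$ has variance $O(1/n)$ and mean
$$n^{-1}\operatorname{tr}TG_1=n^{-1}\operatorname{tr}TG+O(1/n),$$
because $G_1-G$ has rank one and norm at most $1/t$. By (3.3), $\operatorname{Var}\theta_1\le\operatorname{Var}q_1\to0$. Put $\beta_n=E\theta_1$. By (3.2),
$$I-tEG=E[\theta_1\xi_1\xi_1^*G_1]=\beta_nT\,EG+o(1)\tag{3.4}$$
in operator norm. Indeed, tested on unit vectors $v$ and $w$, the error in replacing $\theta_1$ by $\beta_n$ is at most
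$$(\operatorname{Var}\theta_1)^{1/2}\big(E|v^*\xi_1|^4\,E|\xi_1^*G_1w|^4\big)^{1/4}\le C(\operatorname{Var}\theta_1)^{1/2}.$$
Thus $EG=(tI+\beta_nT)^{-1}+o(1)$. Taking $n^{-1}\operatorname{tr}$ in the first equality of (3.4) gives
$$\sum_k\frac{y_k\beta_n\lambda_k}{t+\beta_n\lambda_k}+o(1)=E\theta_1q_1=1-\beta_n .$$
Monotonicity in (3.1) forces $\beta_n\to\beta$. We may therefore replace $EG$ by $(tI+\beta T)^{-1}$ in (3.3).

*Step 3: centering.* Let $e$ be the last coordinate vector. By the Schur complement formula, $(S+tI)^{-1}$ is the upper left $p\times p$ block of
$$(G^{-1}-tee^*)^{-1}=G+\frac{t\,Gee^*G}{1-t\,e^*Ge}.$$
Pad $a$ and $b$ with a zero. By Step 2, almost surely $a^*Ge\to0$ and the denominator tends to $\beta/(t+\beta)>0$. The last term therefore contributes $o(1)$ to the bilinear form and $O(1/p)$ to the normalized trace.

For the uncentered matrix, use Steps 1 and 2 without the intercept. ∎

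**Lemma 3.3.** *There are probability measures $F_1,\dots,F_L$ on $[0,\infty)$ with*
$$\int\frac{dF_k(s)}{s+t}=\frac1{t+\beta(t)\lambda_k}\qquad(t>0\text{ rational}).\tag{3.5}$$
*For each sequence $a$, the following weak limits hold on an event of probability one:*

*a. $F^S\to F:=y^{-1}\sum_ky_kF_k$;*

*b. $F_a^S\to\sum_k\alpha_kF_k$ along every subsequence on which $\|P_ka\|^2\to\alpha_k$ for all $k$.*

*Proof.* Work on the event where Lemma 3.2, with $b=a$, holds for all rational $t>0$. First let $a$ be a unit vector in the range of $P_k$. Every vague limit point of $F_a^S$ satisfies (3.5). These values determine its Stieltjes transform by the identity theorem, and hence determine the measure. Multiplying (3.5) by $t$ and letting $t\to\infty$ shows that its mass is $1$, so the convergence is weak. This constructs $F_k$.

In cases a and b, Lemma 3.2 identifies the vague limit in the same way, and again no mass is lost. ∎

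BLW use the term *spectral separated* without a formal definition. We give it the usual meaning of one cluster for each population eigenvalue.

**Definition 3.2. (Spectral separation)** The limit $F$ is *spectrally separated* if there are points $g_1>\dots>g_{L-1}>0$ outside $\operatorname{supp}F$ that cut $(0,\infty)$ into $L$ intervals of positive $F$-mass.

## 4 Limits of the Mean-Variance Estimators

### 4.1 Plug-In Estimator

We first recover Theorem 4.1 of BLW, in the range $y<1$ where its formula is meaningful. Section 4.2 does not use this result.

**Theorem 4.1.** *Suppose that condition a holds, that $p/n\to y\in(0,1)$, and that $\Sigma$ is nonrandom and positive definite with $\|\Sigma^{-1}\|$ bounded. Then, for bounded nonrandom $a$ and $b$,*
$$a^*S^{-1}b-\frac{a^*\Sigma^{-1}b}{1-y}\longrightarrow0\quad a.s.$$

*Proof.* Replacing $a,b$ by $\Sigma^{-1/2}a,\Sigma^{-1/2}b$ reduces the claim to $\Sigma=I$. By Lemma A.1 in the Appendix, there is $c>0$ such that almost surely $S\ge cI$ for large $n$. Then $\|S^{-1}-(S+tI)^{-1}\|\le t/c^2$.

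Equation (3.1) now reads $\beta=1-y\beta/(t+\beta)$. Hence $\beta\ge1-y$, and $\beta\to1-y$ as $t\downarrow0$. Apply Lemma 3.2 and let $t\downarrow0$ through the rationals. ∎

### 4.2 Spectral-Corrected Estimator

Let the columns of $V$ be any orthonormal eigenbasis of $S$, in decreasing order of the eigenvalues. The spectral-corrected matrix is
$$B=V\operatorname{diag}(\lambda_1I_{p_1},\dots,\lambda_LI_{p_L})V^* .$$
The first assertion below is Theorem 4.3 of BLW. The second gives their Theorem 4.4 for strongly consistent estimates of the eigenvalues and their proportions.

**Theorem 4.2.** *Suppose that*

*a. conditions a and b of Section 2 hold;*

*b. $F$ is spectrally separated; and*

*c. $a$ and $b$ are bounded nonrandom vectors with $a^*P_kb\to d_k$ for each $k$.*

*Then*
$$a^*B^{-1}b\longrightarrow\sum_{k=1}^L\frac{d_k}{\lambda_k}\sum_{j=1}^L\frac{\lambda_k(u_j-\lambda_j)}{\lambda_j(u_j-\lambda_k)}\quad a.s.\tag{4.1}$$
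*The limit is unchanged if $B$ is built from random values $\hat\lambda_j$ and multiplicities $\hat p_j$, with $\sum_j\hat p_j=p$, such that $\hat\lambda_j\to\lambda_j$ and $\hat p_j/n\to y_j$ almost surely.*

We first compute the mass that each $F_k$ gives to each cluster, and then pass to the sample eigenvectors.

#### 4.2.1 The masses of the clusters

Define
$$w_{jk}=\frac{u_j}{u_j-\lambda_k}-\frac{\lambda_j}{\lambda_j-\lambda_k}\quad(j\ne k),\qquad w_{kk}=1-\sum_{j\ne k}w_{jk}.\tag{4.2}$$

**Lemma 4.1.** *The measure $F$ has no atom in $(0,\infty)$. If it is spectrally separated, then for $1\le j<L$ and every $k$,*
$$yF(g_j,\infty)=y_1+\dots+y_j,\qquad F_k(g_j,\infty)=w_{1k}+\dots+w_{jk}.$$

*Proof. Step 1: a change of variable.* On the connected open set $\mathbb C\setminus\operatorname{supp}F$, put
$$m_k(z)=\int\frac{dF_k(s)}{s-z},\qquad u(z)=z+\sum_ky_k\lambda_k\,zm_k(z).$$
At negative rational $z=-t$, equations (3.1) and (3.5) give $u=z/\beta$ and $(\lambda_k-u)zm_k=u$. The latter identity extends to the whole domain by analyticity. In particular $u\neq\lambda_k$, and substitution into the definition of $u$ yields
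$$zm_k=\frac{u}{\lambda_k-u},\qquad z=u\psi(u).\tag{4.3}$$
For $z=x+i\tau$ with $\tau>0$, the definition also gives
$$\operatorname{Im}u=\tau+\sum_ky_k\lambda_k\int\frac{s\tau\,dF_k(s)}{(s-x)^2+\tau^2}>0,$$
and $u/z\to1$ as $\tau\to\infty$.

An atom of $F$ at $x>0$ would force $\operatorname{Im}u\to\infty$ as $\tau\downarrow0$. This is impossible, because $z=u\psi(u)$ stays bounded and $\psi(\infty)=1$.

*Step 2: the mass to the right of a gap.* Fix $x>0$ outside $\operatorname{supp}F$, and put $c=u(x)\in\mathbb R$. Since $c\psi(c)=x$, the point $c$ is neither a zero nor a pole of $\psi$. For real $s\ne x$, the change in $\arg(z-s)$ along the vertical half-line is
$$\operatorname{Im}\int_x^{x+i\infty}\frac{dz}{z-s}=\frac\pi2-\pi1_{s>x}.\tag{4.4}$$
The changes along initial segments are bounded by $\pi/2$, so we may integrate in $s$ to obtain
$$\operatorname{Im}\int_x^{x+i\infty}-m_k(z)\,dz=\frac\pi2-\pi F_k(x,\infty).\tag{4.5}$$
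By (4.3) and logarithmic differentiation of (2.1), $-m_k\,dz=R_k(u)\,du$, where
$$R_k(u)=\frac{1+u\psi'(u)/\psi(u)}{u-\lambda_k}=\frac1{u-\lambda_k}\Big[1+\sum_j\Big(\frac{u_j}{u-u_j}-\frac{\lambda_j}{u-\lambda_j}\Big)\Big].$$
The residues of $R_k$ are real, and they sum to $1$ because $R_k(u)\sim1/u$. Its residues at $u_j$ and $\lambda_j$ add up to $w_{jk}$. This is immediate for $j\ne k$, and follows from the total for $j=k$.

Expand $R_k$ in partial fractions. The path $u(x+i\tau)$ starts at $c$, stays in the upper half-plane, and goes to infinity with argument tending to $\pi/2$. As in (4.4), the integral of $du/(u-r)$ has imaginary part $\pi/2-\pi1_{r>c}$. The only other term is a real multiple of $du/(u-\lambda_k)^2$, whose integral is real. Comparison with (4.5) gives
$$F_k(x,\infty)=\sum_{r>c}\operatorname{Res}_rR_k.\tag{4.6}$$

*Step 3: counting the gaps.* Since $\sum_ky_ku/(u-\lambda_k)=y-1+\psi(u)$,
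$$\sum_ky_kR_k=\sum_k\frac{y_k}{u-\lambda_k}+(y-1)\frac{\psi'}{\psi}+\psi'.$$
This function has residue $y_l+1-y$ at $\lambda_l$ and residue $y-1$ at $u_l$. By (4.6), its residues to the right of $c$ add up to $yF(x,\infty)$.

Take $x=g_j$. If $c<\lambda_L$, that sum is $1$ or $y$. But separation and $\operatorname{rank}S\le n$ give
$$yF(g_j,\infty)<yF(0,\infty)\le\min\{1,y\}.$$
Hence $c>\lambda_L>0$, and so $\psi(c)>0$. Thus $c$ lies in none of the intervals $[u_l,\lambda_l]$. The poles to its right form the first $\ell$ pairs $\{u_l,\lambda_l\}$, for some $\ell=\ell(j)\le L-1$, and
$$yF(g_j,\infty)=y_1+\dots+y_{\ell(j)}.$$
The left side is positive and strictly increasing in $j=1,\dots,L-1$. Therefore $\ell(j)=j$, and (4.6) gives the formula for $F_k$. ∎

#### 4.2.2 Proof of Theorem 4.2

We treat estimated values and multiplicities, which include the exact ones. Let $Q_j$ project onto the $j$th block of columns of $V$, of size $\hat p_j$. Then $B^{-1}=\sum_jQ_j/\hat\lambda_j$ for large $n$.

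Fix an outcome for which Lemma 3.3 holds and the estimates converge. For $j<L$, let $(g^-,g^+)$ be the maximal open interval around $g_j$ that misses $\operatorname{supp}F$. By separation, its endpoints are finite and positive, and they belong to the support. For $0<\delta<g^-$, Lemma 4.1 therefore gives
$$yF(g^++\delta,\infty)<y_1+\dots+y_j<yF(g^--\delta,\infty).$$
Since $F^S\to F$, for large $n$ fewer than $\hat p_1+\dots+\hat p_j$ eigenvalues exceed $g^++\delta$, and more than that number exceed $g^--\delta$. Consequently,
$$F_a^S(g^++\delta,\infty)\le a^*(Q_1+\dots+Q_j)a\le F_a^S(g^--\delta,\infty).\tag{4.7}$$

Every subsequence has a further subsequence on which each $\|P_ka\|^2$ converges, say to $\alpha_k$. Along it, let $n\to\infty$ in (4.7), and then let $\delta\downarrow0$. As $F$ has no positive atoms, no $F_k$ charges $[g^-,g^+]$. Both bounds therefore tend to
$$\sum_k\alpha_kF_k(g_j,\infty)=\sum_k\alpha_k(w_{1k}+\dots+w_{jk}).$$
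Take differences in $j$, using $\sum_jQ_j=I$ and $\sum_jw_{jk}=1$ for the last block. We obtain, along the full sequence,
$$a^*\Big(Q_j-\sum_kw_{jk}P_k\Big)a\to0\quad a.s.\qquad(1\le j\le L).$$
Polarization gives $a^*Q_jb\to\sum_kw_{jk}d_k$, and hence $a^*B^{-1}b\to\sum_kd_k\sum_jw_{jk}/\lambda_j$. Finally, by (4.2),
$$\sum_j\frac{w_{jk}}{\lambda_j}=\frac1{\lambda_k}+\sum_{j\ne k}\frac{\lambda_k(\lambda_j-u_j)}{(u_j-\lambda_k)(\lambda_j-\lambda_k)}\Big(\frac1{\lambda_j}-\frac1{\lambda_k}\Big)=\sum_j\frac{u_j-\lambda_j}{\lambda_j(u_j-\lambda_k)}.$$
This is (4.1). ∎

#### 4.2.3 The forms in the spectral-corrected return

Suppose that $\|\mu\|=O(\sqrt p)$ and that the hypotheses of Theorem 4.2 hold for all $a,b\in\{\mathbf 1/\sqrt p,\ \mu/\sqrt p\}$. Since $E\|\bar x-\mu\|^4\le C$, the Borel–Cantelli lemma gives $\|\bar x-\mu\|/\sqrt p\to0$ almost surely. Also, $\|B^{-1}\|$ is eventually bounded, so $\bar x$ may replace $\mu$. Thus (4.1) gives the limits of
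$$p^{-1}\mathbf 1^*B^{-1}\mathbf 1,\qquad p^{-1}\mathbf 1^*B^{-1}\bar x,\qquad p^{-1}\bar x^*B^{-1}\bar x,$$
the three forms from which the spectral-corrected return is computed.

## 5 Conclusions

Under a finite fourth moment and spectral separation, the main theorem of BLW follows from a resolvent limit on the negative axis, the mass formula (4.6), and the inequalities (4.7). The proof covers real and complex data, centered and uncentered sample covariances, every ratio $y>0$, and consistently estimated multiplicities.

The saving comes from never locating individual sample eigenvalues, so the argument does not reprove exact separation. We also make no claim about BLW's risk formulas, which involve the different matrix $B^{-1}\Sigma B^{-1}$.

## Appendix: The Smallest Eigenvalue

This appendix is used only for Theorem 4.1. Bai and Yin (1993) find the exact limit of the smallest eigenvalue. We need only a positive lower bound, which follows from Lemma 3.2 and the small-ball method of Koltchinskii and Mendelson (2015).

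**Proposition A.1.** [Symmetrization and contraction, Ledoux and Talagrand (1991); bounded differences, McDiarmid (1989)] *Let $\zeta_1,\dots,\zeta_N$ be i.i.d. random vectors, $\sigma_i$ independent random signs, and $\mathcal K$ a compact set of real linear functionals. Put $h(s)=\min\{|s|,1\}$ and*
$$W=\sup_{f\in\mathcal K}\Big|\sum_i\big[h(f(\zeta_i))-Eh(f(\zeta_i))\big]\Big|.$$
*Then $EW\le4E\sup_{f\in\mathcal K}|f(\sum_i\sigma_i\zeta_i)|$, and $P(W>EW+N\delta)\le e^{-2N\delta^2}$ for $\delta>0$.*

**Lemma A.1.** *Under condition a, with $\Sigma=I$ and $p/n\to y\in(0,1)$, there is $c>0$ such that almost surely $S\ge cI$ for all large $n$.*

*Proof.* The uncentered matrix dominates the centered one, so we treat the latter. Choose $\epsilon\in(0,1/2)$ with $y'=y/(1-2\epsilon)<1$. Put $N=\lfloor\epsilon n\rfloor$ and $n'=n-2N$.

Let $S'$ be the sample covariance of the first $n'$ observations. Pair the others, and let $\zeta_1,\dots,\zeta_N$ be the differences within pairs, divided by $\sqrt2$. Total scatter dominates within-group scatter, so
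$$nS\ge n'S'+\sum_i\zeta_i\zeta_i^*.\tag{A.1}$$
Lemma 3.2 applies to $S'$, since each value of $n'$ occurs boundedly often and its error bounds remain summable. There $\beta\ge1-y'$. For each fixed $t>0$, it follows that almost surely, for large $n$,
$$\operatorname{tr}(S'+tI)^{-1}\le2p/(1-y').\tag{A.2}$$

Condition on an $S'$ satisfying (A.2), and let $K=\{v:\|v\|=1,\ v^*S'v\le t\}$. On $K$ we have $v^*(S'+tI)v\le2t$. The Cauchy–Schwarz inequality gives
$$E\sup_{v\in K}\Big|v^*\sum_i\sigma_i\zeta_i\Big|\le\big(2tN\operatorname{tr}(S'+tI)^{-1}\big)^{1/2}\le CN\sqrt t,$$
with $C$ independent of $t$.

Put $H(z)=h(\operatorname{Re}z)+h(\operatorname{Im}z)$. For unit $v$ we have $E|v^*\zeta_1|^2=1$ and $E|v^*\zeta_1|^4\le C$. The Paley–Zygmund inequality thus gives $EH(v^*\zeta_1)\ge2\kappa$ for a constant $\kappa>0$.

Fix $t$ sufficiently small, and apply Proposition A.1 to the real and imaginary parts with $\delta=\kappa/4$. With conditional probability at least $1-2e^{-N\kappa^2/8}$,
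$$\sum_iH(v^*\zeta_i)\ge\kappa N\quad\text{for all }v\in K.$$
Since $H(z)^2\le2|z|^2$, this implies $\sum_i|v^*\zeta_i|^2\ge\kappa^2N/2$ on $K$. Unit vectors outside $K$ satisfy $v^*S'v>t$. By (A.1) and the Borel–Cantelli lemma, almost surely $nS\ge\min\{tn',\kappa^2N/2\}I$ for large $n$. ∎
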